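# A Short Proof that Noisy Homomorphism Densities Are Private and Expressive

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a recent theorem on private graph representations: a vector of $d$ sampled homomorphism densities, perturbed by Gaussian noise scaled to a smooth sensitivity bound, is expressive in expectation and $(2\rho'+4d\beta^2,\frac1{4\beta})$-tCDP. The original proof imports a closed formula for the Rényi divergence of multivariate Gaussians and estimates it by a second-order Taylor expansion. We remove both steps by bounding the Rényi integrand pointwise by a multiple of a probability density. The bound is a three-line calculation from $1+x\le e^x$ and one quadratic identity, and it gives the original constants for all parameter values.

## 1 Introduction

We revisit the question of whether a graph embedding can hide individual edges and still tell graphs apart. The paper *On the Trade-off between Expressivity and Privacy in Graph Representation Learning* (Anonymous, n.d.; henceforth [EP]) shows that it can, if graphs only have to be told apart in expectation. Its construction samples patterns, computes their homomorphism densities, and adds Gaussian noise whose variance depends on the input graph. Its main result, Theorem 4.8, establishes both guarantees.

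Most of the work lies in the privacy guarantee. Neighboring graphs produce Gaussian densities $p$ and $q$ that differ in both mean and variance, and one must bound $\int p^\alpha q^{1-\alpha}$. The proof in [EP] starts from the exact value of this integral. That value involves the function $\alpha s-\ln(\alpha e^s+1-\alpha)$, where $e^s$ is the ratio of the variances, and this function then needs its own analysis.

We instead linearize $e^s$ *before* integrating. The integrand is then at most the desired constant times a probability density, so no integral has to be evaluated.

**Main contributions.**

- **(i)** We prove a pointwise inequality for Gaussian densities in any dimension (Lemma 4.2), without derivatives, matrix formulas, or case distinctions.
- **(ii)** We deduce the main theorem of [EP] with unchanged constants and for every smooth upper bound (Theorem 4.5). No lemma of [EP] and no earlier privacy theorem for Gaussian noise is used.

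## 2 Related Work

Homomorphism counts determine a graph up to isomorphism (Lovász, 1967), and NT & Maehara (2020) used them as graph embeddings. Welke et al. (2023) showed that sampling patterns from a distribution with full support gives completeness in expectation, and [EP] observed that centered noise preserves this property. Our expressivity argument is theirs, written as one conditional expectation.

Smooth sensitivity is due to Nissim et al. (2007). For scalar queries, Bun et al. (2018) proved that Gaussian noise scaled to it satisfies tCDP; see also Bun & Steinke (2019, Section 3.5). Papernot et al. (2018, Theorem 23) gave a related Rényi guarantee. The proof in [EP] carries the Taylor argument of Bun et al. over to $d$ dimensions. For vector queries, Qiu et al. (2026, Lemma 4.1) give a smooth sensitivity mechanism under Rényi privacy. The estimate closest to ours in form is that of Hendrikx et al. (2024, Theorem 1), for a variance that depends on the norm of the query. It too places a mean term and a dimension term over a common denominator.

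Completing the square is the standard way to analyze Gaussian noise (e.g., Bun & Steinke, 2016, Lemma 2.4), and $1+x\le e^x$ is equally standard. Our contribution is to combine the two at the level of densities, where they replace both the divergence formula and its estimation. We have not seen this argument elsewhere.

## 3 Preliminaries

### 3.1 Graph theory and expressivity

Let $\mathcal G$ be the class of nonempty finite simple graphs, and write $n(G)=|V(G)|$. Patterns are taken up to isomorphism, so every pattern class $\mathcal F\subseteq\mathcal G$ is countable. Let $\hom(F,G)$ count the edge-preserving maps $V(F)\to V(G)$. The *homomorphism density* is
$$t(F,G)=\frac{\hom(F,G)}{n(G)^{n(F)}}\in[0,1].$$
For $\boldsymbol F=(F_1,\dots,F_d)$, put $\boldsymbol t(\boldsymbol F,G)=(t(F_i,G))_{i=1}^d$.

**Definition 3.1 (Expressivity in expectation; Welke et al., 2023; [EP]).** Write $G\equiv_{\mathcal F}G'$ if $\hom(H,G)=\hom(H,G')$ for all $H\in\mathcal F$. A random embedding $\varphi$ is *$\mathcal F$-expectation-expressive* if
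$$\mathbb E\varphi(G)=\mathbb E\varphi(G')\iff G\equiv_{\mathcal F}G'.$$
It is *expectation-complete* if the same holds with isomorphism, $G\simeq G'$, on the right.

**Theorem 3.2 (Lovász, 1967).** *$G\equiv_{\mathcal G}G'$ if and only if $G\simeq G'$.*

Appendix A recalls the classical proof.

### 3.2 Differential privacy

Two graphs on the same node set are *neighbors*, written $G\sim G'$, if they differ in exactly one edge. For distributions $P,Q$ with densities $p,q$, the Rényi divergence of order $\alpha>1$ is
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\int p^\alpha q^{1-\alpha}.$$
Applying the same measurable map to both distributions cannot increase $D_\alpha$ (Van Erven & Harremoës, 2014). We call this *post-processing*. In particular, an invertible affine map leaves $D_\alpha$ unchanged.

**Definition 3.3 (tCDP; Bun et al., 2018).** A mechanism $\mathcal M$ is *$(\rho,\omega)$-tCDP* if $D_\alpha(\mathcal M(G)\|\mathcal M(G'))\le\rho\alpha$ whenever $G\sim G'$ and $1<\alpha<\omega$.

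**Definition 3.4 (Smooth upper bound; Nissim et al., 2007).** Let $\beta>0$. A function $S_{\boldsymbol F}:\mathcal G\to[0,\infty)$ is a *$\beta$-smooth upper bound* on the local sensitivity of $\boldsymbol t(\boldsymbol F,\cdot)$ if, for all $G\sim G'$,
$$\|\boldsymbol t(\boldsymbol F,G)-\boldsymbol t(\boldsymbol F,G')\|\le S_{\boldsymbol F}(G)
\quad\text{and}\quad
S_{\boldsymbol F}(G')\le e^\beta S_{\boldsymbol F}(G).\tag{1}$$

All norms are Euclidean. Appendix A verifies (1) for the particular bound $S_{t,*}$ used in [EP].

## 4 Expressivity and Privacy

Throughout this section, fix $d\ge1$, parameters $\rho',\beta>0$, and a distribution $\mathcal D$ with full support on $\mathcal F$. For each pattern vector $\boldsymbol F$, let $S_{\boldsymbol F}$ satisfy (1). The mechanism of [EP] draws $\boldsymbol F\sim\mathcal D^d$ and $Z\sim\mathcal N(0,I_d)$ independently and outputs
$$\tilde{\boldsymbol t}(\boldsymbol F,G)=\boldsymbol t(\boldsymbol F,G)+\frac{S_{\boldsymbol F}(G)}{\sqrt{2\rho'}}\,Z.\tag{2}$$
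We treat expressivity, then privacy, and then combine them. The proofs are in Appendix B.

### 4.1 Expressivity in expectation

As in Welke et al. (2023) and [EP, Equation (12)], each value is stored in the coordinate of its pattern before expectations are taken. The output is thus viewed as the array
$$\Phi(G)_{i,H}=\mathbf 1\{F_i=H\}\;\tilde{\boldsymbol t}(\boldsymbol F,G)_i,\qquad 1\le i\le d,\quad H\in\mathcal F.$$
Expectations are entrywise, first over $Z$ and then over $\boldsymbol F$. This is the joint expectation whenever $\mathbb E S_{\boldsymbol F}(G)<\infty$, which holds for $S_{t,*}$.

Densities do not record the size of a graph. Remark B.1 of [EP] therefore gives two ways to read the embedding, and we cover both:

- The *density form* appends $n(G)$ to $\Phi(G)$.
- The *count form* multiplies each entry $\Phi(G)_{i,H}$ by $n(G)^{n(H)}$.

**Proposition 4.1.** *The count forms of $G$ and $G'$ have equal expectations if and only if $G\equiv_{\mathcal F}G'$. Their density forms have equal expectations if and only if $G\equiv_{\mathcal F}G'$ and $n(G)=n(G')$.*

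### 4.2 Privacy guarantees

After an affine change of coordinates, the outputs on two neighbors are $\mathcal N(0,I_d)$ and $\mathcal N(v,e^sI_d)$, where (1) controls $v$ and $s$. The following lemma is all that we need to know about this pair.

**Lemma 4.2 (Gaussian envelope).** *Let $v\in\mathbb R^d$, $s\in\mathbb R$, and $\alpha>1$, with $1+\alpha s>0$. Let $p$ and $q$ be the densities of $\mathcal N(0,I_d)$ and $\mathcal N(v,e^sI_d)$. There is a probability density $h$ such that, for every $x\in\mathbb R^d$,*
$$p(x)^\alpha q(x)^{1-\alpha}\le\exp\!\left(\alpha(\alpha-1)\,\frac{\|v\|^2+ds^2}{2(1+\alpha s)}\right)h(x).\tag{3}$$

Since $\int h=1$, the lemma gives
$$D_\alpha\big(\mathcal N(0,I_d)\,\big\|\,\mathcal N(v,e^sI_d)\big)\le\alpha\,\frac{\|v\|^2+ds^2}{2(1+\alpha s)}.\tag{4}$$
Substituting the bounds on $v$ and $s$ yields the privacy guarantee.

**Proposition 4.3.** *For every fixed $\boldsymbol F$, all $G\sim G'$, and $1<\alpha<\frac1{2\beta}$,*
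$$D_\alpha\big(\tilde{\boldsymbol t}(\boldsymbol F,G)\,\big\|\,\tilde{\boldsymbol t}(\boldsymbol F,G')\big)\le\alpha\,\frac{2\rho'+4d\beta^2}{2(1-2\alpha\beta)}.\tag{5}$$
*The same bound holds when $\boldsymbol F\sim\mathcal D^d$ is released together with $\tilde{\boldsymbol t}$.*

### 4.3 Private and expressive graph representations

One point about the two forms is needed to state the theorem precisely.

**Remark 4.4 (Graphs of different sizes).** The density form can separate *more* graphs than the counts from $\mathcal F$ do. For $\mathcal F=\{K_2\}$, adding an isolated node to $K_2$ preserves the count but changes the density from $1/2$ to $2/9$. So the two-sided condition in Definition 3.1 cannot hold for densities across all sizes and all classes. The proof in [EP] concerns the separating direction. We obtain that direction for every class and both forms, and Proposition 4.1 also settles the converse.

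**Theorem 4.5 ([EP, Theorem 4.8]).** *Let $\mathcal D$ have full support on $\mathcal F\subseteq\mathcal G$, let $\rho',\beta>0$, and let each $S_{\boldsymbol F}$ be a $\beta$-smooth upper bound. The representation (2) has the following properties.*

1. *It is $(2\rho'+4d\beta^2,\frac1{4\beta})$-tCDP, as are its density and count forms, for fixed or sampled patterns.*
2. *Both forms separate, in expectation, any two graphs that are separated by homomorphism counts from $\mathcal F$. The count form is $\mathcal F$-expectation-expressive. The density form is $\mathcal F$-expectation-expressive on graphs of any given size, and on all graphs if $K_1\in\mathcal F$.*
3. *If $\mathcal F=\mathcal G$, both forms are expectation-complete.*

Table 1 compares the two privacy proofs. The expressivity part was already short in [EP].

*Table 1: Steps of the privacy proof in [EP] (Lemma B.1, Theorems B.6 and 4.6) and here.*

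| Step | [EP] | This paper |
|---|---|---|
| Rényi integral | Matrix formula of Gil et al. (2013), specialized by computing an inverse and three determinants | $\int h=1$ |
| Change of mean | Lower bound on $\alpha e^s+1-\alpha$, inserted in that formula | $e^s\ge1+s$ and a quadratic identity |
| Change of variance | Two derivatives of $\ln(\alpha e^s+1-\alpha)$, a uniform bound on the second, and Taylor's theorem | $\ln\tau\le\tau-1$ |

The shorter argument is no less general. If $\|v\|\le\Delta_f$, $|s|\le\Delta_g$, and $\alpha<1/(2\Delta_g)$, then (4) is at most $\alpha(\Delta_f^2+d\Delta_g^2)$. This is the guarantee for arbitrary vector queries in [EP, Theorem B.6], and for $d=1$ it is the theorem of Bun et al. (2018).

## 5 Conclusion

The main theorem of [EP] follows from one conditional expectation and one pointwise inequality, with Lovász's theorem supplying completeness. The constants can be read directly from (4). The term $2\rho'$ bounds $\|v\|^2$, the term $4d\beta^2$ bounds $ds^2$, and the cutoff $1/(4\beta)$ keeps the denominator at least one.

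**Limitations.** Our aim is simplicity, and (4) is not sharp. For $v=0$, fixed $\alpha$, and $s\to0$, it is asymptotically twice the true divergence. As in [EP], the expressivity guarantee concerns expectations, and it does not imply that a single private release identifies a graph.

## References

Anonymous. On the trade-off between expressivity and privacy in graph representation learning. Manuscript under double-blind review, n.d. Cited as [EP].

Mark Bun, Cynthia Dwork, Guy N. Rothblum, and Thomas Steinke. Composable and versatile privacy via truncated CDP. In *STOC*, pp. 74–86, 2018.

Mark Bun and Thomas Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. arXiv:1605.02065, 2016.

Mark Bun and Thomas Steinke. Average-case averages: Private algorithms for smooth sensitivity and mean estimation. arXiv:1906.02830, 2019.

Manuel Gil, Fady Alajaji, and Tamas Linder. Rényi divergence measures for commonly used univariate continuous distributions. *Information Sciences*, 249:124–131, 2013.

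Hadrien Hendrikx, Paul Mangold, and Aurélien Bellet. The relative Gaussian mechanism and its application to private gradient descent. In *AISTATS*, 2024. arXiv:2308.15250.

László Lovász. Operations with structures. *Acta Mathematica Hungarica*, 18:321–328, 1967.

Kobbi Nissim, Sofya Raskhodnikova, and Adam Smith. Smooth sensitivity and sampling in private data analysis. In *STOC*, pp. 75–84, 2007.

Hoang NT and Takanori Maehara. Graph homomorphism convolution. In *ICML*, pp. 7306–7316, 2020.

Nicolas Papernot, Shuang Song, Ilya Mironov, Ananth Raghunathan, Kunal Talwar, and Úlfar Erlingsson. Scalable private learning with PATE. arXiv:1802.08908, 2018.

Yuan Qiu, Xiaokui Xiao, and Yin Yang. DP-S4S: Accurate and scalable select-join-aggregate query processing with user-level differential privacy. arXiv:2603.14994, 2026.

Tim van Erven and Peter Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory*, 60(7):3797–3820, 2014.

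Pascal Welke, Maximilian Thiessen, Fabian Jogl, and Thomas Gärtner. Expectation-complete graph representations with homomorphisms. In *ICML*, pp. 36910–36925, 2023.

## A Additional Preliminaries

Both arguments here are classical and are included to keep the paper self-contained.

**Proof of Theorem 3.2 (after Lovász).** Isomorphic graphs have equal counts. For the converse, let $\operatorname{inj}(H,G)$ count injective homomorphisms. Grouping homomorphisms by their fibers gives
$$\hom(H,G)=\sum_\pi\operatorname{inj}(H/\pi,G),$$
where $\pi$ ranges over partitions of $V(H)$ into independent sets and $H/\pi$ is the simple quotient graph. One term is $\operatorname{inj}(H,G)$, and all other terms involve smaller patterns. By induction on $n(H)$, the relation $G\equiv_{\mathcal G}G'$ implies $\operatorname{inj}(H,G)=\operatorname{inj}(H,G')$ for all $H$.

Taking $H=G$ and $H=G'$ gives injective homomorphisms in both directions. The graphs therefore have equally many nodes and edges, and either map is an isomorphism. ∎

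**The bound $S_{t,*}$ satisfies (1) (after Nissim et al.).** In [EP], $S_{t,*}(G)=\|(a_1(G),\dots,a_d(G))\|$, where
$$a_i(G)=\max_{J\sim J'}\ e^{-\beta|E(G)\triangle E(J)|}\,|t(F_i,J)-t(F_i,J')|$$
and $J,J'$ have node set $V(G)$. An empty maximum is $0$.

Let $G\sim G'$. Choosing $(J,J')=(G,G')$ gives $a_i(G)\ge|t(F_i,G)-t(F_i,G')|$. Replacing $G$ by $G'$ changes each exponent by at most $\beta$, so $a_i(G')\le e^\beta a_i(G)$. Taking norms gives (1). Also $a_i\le1$, so $S_{t,*}\le\sqrt d$ has finite expectation.

## B Proofs

### B.1 Expressivity

**Proof of Proposition 4.1.** Given $\boldsymbol F$, the noise in (2) has mean zero. Hence
$$\mathbb E\,\Phi(G)_{i,H}=\mathcal D(H)\,t(H,G).$$
The expected count form thus has entries $\mathcal D(H)\hom(H,G)$, and the expected density form consists of $n(G)$ and the entries $\mathcal D(H)\hom(H,G)/n(G)^{n(H)}$. Both claims follow because $\mathcal D(H)>0$ for every $H\in\mathcal F$. ∎

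### B.2 Privacy

**Proof of Lemma 4.2.** Put $\lambda=\alpha-1$ and $c=1+\alpha s$. Both are positive, and so is $1+s=(c+\lambda)/\alpha$. Let $h$ be the density of $\mathcal N(m,\tau I_d)$, where
$$m=-\frac{\lambda v}{c},\qquad \tau=\frac{1+s}{c}=1-\frac{\lambda s}{c}.$$
These parameters come from completing the square:
$$\alpha\|x\|^2-\frac{\lambda\|x-v\|^2}{1+s}=\frac{\|x-m\|^2}{\tau}-\frac{\alpha\lambda\|v\|^2}{c}.\tag{6}$$
Indeed, using $\alpha(1+s)=c+\lambda$, both sides expand to $\big(c\|x\|^2+2\lambda\langle x,v\rangle-\lambda\|v\|^2\big)/(1+s)$.

The powers of $2\pi$ cancel in $p^\alpha q^{-\lambda}/h$. Applying $\ln\tau\le\tau-1$ and $e^s\ge1+s$, and then (6) and $c-1=\alpha s$, we get
$$
\begin{aligned}
2\ln\frac{p(x)^\alpha q(x)^{-\lambda}}{h(x)}
&=d(\lambda s+\ln\tau)-\alpha\|x\|^2+\frac{\lambda\|x-v\|^2}{e^s}+\frac{\|x-m\|^2}{\tau}\\
&\le d\Big(\lambda s-\frac{\lambda s}{c}\Big)-\alpha\|x\|^2+\frac{\lambda\|x-v\|^2}{1+s}+\frac{\|x-m\|^2}{\tau}\\
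&=\frac{\alpha\lambda\,(ds^2+\|v\|^2)}{c}.
\end{aligned}
$$
This is (3). ∎

**Proof of Proposition 4.3.** Fix $\boldsymbol F$ and omit it from the notation. If $S(G)=0$, then (1) gives $S(G')=0$ and $\boldsymbol t(G)=\boldsymbol t(G')$, so the outputs coincide.

Otherwise $S(G')>0$ as well, by (1) with the graphs exchanged. Put $\sigma=S(G)/\sqrt{2\rho'}$. The map $y\mapsto(y-\boldsymbol t(G))/\sigma$ sends the two output distributions to $\mathcal N(0,I_d)$ and $\mathcal N(v,e^sI_d)$, where
$$v=\frac{\boldsymbol t(G')-\boldsymbol t(G)}{\sigma},\qquad s=2\ln\frac{S(G')}{S(G)}.$$
By (1), $\|v\|^2\le2\rho'$ and $|s|\le2\beta$. Thus $1+\alpha s\ge1-2\alpha\beta>0$, and (4) gives (5).

If $\boldsymbol F$ is sampled and released, its distribution is the same for both graphs. The Rényi integral of the joint output is then the $\mathcal D^d$-average of the integrals for fixed $\boldsymbol F$, so it obeys the same bound. ∎

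### B.3 Expressive and private graph representations

**Proof of Theorem 4.5.** For $1<\alpha<1/(4\beta)$, the denominator in (5) exceeds one, so the divergence is at most $\alpha(2\rho'+4d\beta^2)$. The vector $\tilde{\boldsymbol t}$ and its two forms are functions of $(\boldsymbol F,\tilde{\boldsymbol t})$ and the node count, which neighbors share. Post-processing gives part 1.

Part 2 is Proposition 4.1 together with $\hom(K_1,G)=n(G)$. Part 3 follows from part 2 and Theorem 3.2. ∎
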